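\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Limits of Unbiased Extremum Seeking under Sensor Noise and Data-Dependent Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time extremum seeking (ES) of $n$-dimensional static maps that are $\mu$-strongly convex and have an $L$-Lipschitz gradient. The sensor adds i.i.d.\ noise of known law. Its samples then pass through an unknown time-varying delay, which is bounded by a known constant $D_M$ and may depend on the data. Noise alone and delay alone both permit exact convergence. We determine, for every noise law, whether their combination does. Almost sure unbiased convergence is achievable for every delay bound if and only if some translate of the noise law has infinite R\'enyi divergence, of every order greater than one, from the law itself. If the noise has an independent Gaussian component, however small, then a causal, order-preserving delay of at most one step defeats every algorithm. This remains true with time stamps, and for quadratic maps with known Hessian. For Gaussian noise of variance $\sigma^2$, the smallest steady-state error $E$ that can be guaranteed satisfies $E^2\sim\frac{2n}{n+1}(\frac1\mu-\frac1L)\sigma\sqrt{2\ln D_M}$ as $D_M\to\infty$. For uniform noise exact convergence is possible, and the optimal worst-case error at time $j$ is $j^{-1/(2D_M+2)}$ up to an iterated logarithm.
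\end{abstract}

\section{Introduction}

Extremum seeking (ES) steers the input of an unknown map toward its optimizer by using output measurements alone. The classical averaging theory \cite{KW} gives convergence to a neighborhood of the optimizer. Unbiased ES \cite{YDK} removes the residual error by means of a decaying dither and a growing demodulation gain.

Large known delays in the ES loop can be compensated by predictors \cite{OK}. For quadratic maps and noise-free measurements, Jbara, Fridman and Yang \cite{JFY} recently showed that unbiased convergence can be retained under \emph{every} time-varying delay below a known bound, however large that bound is. Li, Zhu and Su \cite{LZS} obtained practical stability for non-quadratic maps with a known constant delay, a small time-varying delay uncertainty and a small bounded disturbance. Random noise without delay is no obstacle to exact convergence either \cite{KiW,SS}. This raises the question of whether the guarantee of \cite{JFY} can be had with a noisy sensor, by any algorithm.

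A guarantee for all bounded delay sequences includes the sequences that depend on the transmitted values. Such delays arise in networks: event-triggered transmission is commonly modeled in this way \cite{YTH}, and so is a node that holds back packets after reading them. Without noise, this dependence costs nothing in \cite{JFY}. With noise it matters, because a time-varying delay skips some samples and repeats others, and can therefore select the noise that the controller sees.

In this paper, we answer the question for i.i.d.\ sensor noise of known law, smooth strongly convex static maps and bounded data-dependent delays.
\begin{itemize}
\item Theorem \ref{T1} gives a necessary and sufficient condition for unbiased ES to be possible for every delay bound. It applies to an arbitrary noise law.
\item Theorem \ref{T2} shows that a one-step delay already rules out unbiased ES for Gaussian, Laplace, logistic and Student noise. For log-concave noise the answer is the same for all $D_M\ge1$ (Corollary \ref{C1}).
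\item Theorem \ref{T3} bounds the optimal steady-state error under Gaussian noise from both sides, with matching constants for large delays.
\item Theorem \ref{T4} finds the optimal convergence exponent for bounded unimodal densities that jump to zero at the upper end of their support. The delay bound enters the exponent itself.
\end{itemize}
The negative results cover all algorithms, including randomized ones with time stamps, and use only causal order-preserving delays. The positive results need no time stamps and allow all bounded delay sequences.

Value-dependent delays have been studied for bandits \cite{LSKM,Han}. There, a bounded delay postpones a sample but does not erase it. The closest statistical work is that of Ma et al.\ \cite{Ma}. In their model a sample may be suppressed with a value-dependent probability that stays away from one, and a Gaussian mean can still be estimated consistently. A delay constrains the gaps between delivered samples instead, and the conclusion is the opposite. Our block construction rests on the theorems of Strassen and Artstein on selections of random sets \cite{Str,Art}, which also underlie partial identification in econometrics \cite{BMM} and are closely related to Border's theorem \cite{Bor}. Holding the input between readings is the standard device of sampled-data ES \cite{TP}. To our knowledge, the four theorems below are new, as are the one-step construction of Lemma \ref{L3} and the estimator of Lemma \ref{L2}.

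\textbf{Notation:} $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis of $\R^n$. If $F$ is the law of a real random variable $w$, then $F_s$ is the law of $w+s$. The minimum of two measures is $F\wedge F'$. The standard normal density is $\phi$, and $\Psi(x)=\int_x^\infty\phi$. All sets, maps and decision rules are Borel.

\section{Unbiased ES with noise and unknown delay}

Fix $0<\mu<L$ and put $\Gamma=1/\mu-1/L$. Let $\cQ$ be the class of $\mu$-strongly convex maps $Q:\R^n\to\R$ with $L$-Lipschitz gradient, and let $\theta^*$ denote the minimizer of $Q$. For the input $\theta(j)$, the sensor produces
\begin{equation}\label{sensor}
z(j)=Q(\theta(j))+w(j),\qquad j=0,1,\dots
\end{equation}
As in \cite{JFY}, the controller receives
\begin{equation}\label{output}
y(j)=\begin{cases}0,& 0\le j<D_M,\\ z(j-D(j)),& j\ge D_M,\end{cases}
\end{equation}
where $D(j)\in\{0,\dots,D_M\}$ is unknown. Throughout, we write $K=D_M+1$.

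\begin{assumption}\label{A1}
The variables $w(j)$ are i.i.d.\ with law $F$. The law $F$ and the constants $\mu$, $L$, $D_M$ are known.
\end{assumption}

An \emph{algorithm} computes $\theta(j)$ from $y(0),\dots,y(j-1)$ and a random seed. A \emph{time-stamped} algorithm may also use $D(i)$ for $D_M\le i<j$. A delay is \emph{causal} if $D(j)$ is a function of $(\theta(i),z(i))_{i\le j}$ and of a second seed. The seeds and the noise are independent. A delay is \emph{order-preserving} if $j-D(j)$ is nondecreasing. We say that \emph{unbiased ES is possible} for $(F,D_M)$ if some algorithm gives $\theta(j)\to\theta^*$ almost surely for every $Q\in\cQ$ and every causal delay.

\begin{definition}\label{D1}
The law $F$ is \emph{shift-regular} if for every $s\in\R$ there are $C\ge1$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{holder}
F_s(B)\le C\,F(B)^\gamma\quad\text{for all }B\subset\R .
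\end{equation}
\end{definition}

Condition \eqref{holder} holds for some $C,\gamma$ exactly when $F_s\ll F$ and $\ell=dF_s/dF$ lies in $L^p(F)$ for some $p>1$. In other words, a R\'enyi divergence of some order $p>1$ is finite. One direction is H\"older's inequality. For the other, take $\gamma<1$ and $B=\{\ell>t\}$ in \eqref{holder} to get $F(\ell>t)\le(C/t)^{1/(1-\gamma)}$. Gaussian laws are shift-regular. A law is not shift-regular if it has an atom, or if its support is not the whole line.

\subsection{Unbiased ES algorithm}

To take a \emph{reading} at $\theta$, hold the input at $\theta$ for $K$ steps and record the last value of $y$. We call these $K$ instants the \emph{window} of the reading. Whatever the delay does, the reading equals $Q(\theta)+w(i)$ for some $i$ in its window.

Choose $\rho\in(1-\mu/L,1)$, and set $\alpha_k=\rho^k$ and $\hat\theta_1=0$. In stage $k=1,2,\dots$, for each $i=1,\dots,n$, take readings on the segment from $\hat\theta_k$ to $\hat\theta_k+\alpha_ke_i$ and form from them a number $Y_{k,i}$. Then update
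\begin{equation}\label{alg}
\hat\theta_{k+1}=\mathrm{Pr}_{k+1}\Big(\hat\theta_k-\frac1{L\alpha_k}\sum_{i=1}^nY_{k,i}e_i\Big),
\end{equation}
where $\mathrm{Pr}_k$ is the projection onto the ball $|\theta|\le k$. The decaying dither $\alpha_k$ and the growing gain $1/\alpha_k$ are those of \cite{YDK,JFY}. Call stage $k$ \emph{accurate} if, for all $i$,
\begin{equation}\label{accurate}
\big|Y_{k,i}-[Q(\hat\theta_k+\alpha_ke_i)-Q(\hat\theta_k)]\big|\le\alpha_k^2 .
\end{equation}

\begin{lem}\label{L1}
Let $Q\in\cQ$ and $k_0\ge|\theta^*|$, and let all stages $k\ge k_0$ be accurate. Then, for every $k$, all inputs of stage $k$ satisfy $|\theta-\theta^*|\le C\rho^k$, where $C$ depends only on $k_0,n,\mu,L,\rho$.
\end{lem}

The numbers $Y_{k,i}$ are supplied by the following nonlinear filter.

\begin{lem}\label{L2}
Suppose that $F$ is not shift-regular. For all $D_M$ and $\delta,\eta,\Lambda>0$ there is a procedure that takes a fixed number of readings on any given segment $[\theta,\theta']$ of length at most one, and returns a number $Y$ with the following property. There is an event of probability at least $1-\eta$, determined by the noise in the windows, on which
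\[
|Y-[Q(\theta')-Q(\theta)]|\le\delta
\]
for all delay sequences and all $Q$ that are $\Lambda$-Lipschitz on the segment.
\end{lem}

\subsection{Imitation by a delay and main results}

The negative results compare \eqref{sensor}, \eqref{output} with a loop whose delay is harmless. A \emph{reference loop} $(G,\Delta)$ is specified by a family $G=(G_\theta)$ of laws on $\R$ and a law $\Delta$ on delay sequences. In it, $z(j)$ has conditional law $G_{\theta(j)}$ given the past, and the delay sequence is drawn from $\Delta$ independently of the sensor and the algorithm.

We say that $Q$ \emph{can imitate} $(G,\Delta)$ if there is a causal order-preserving delay such that, for every time-stamped algorithm, the process $(\theta,y,D)$ has the same law under \eqref{sensor}, \eqref{output} as in the reference loop. Two maps that can imitate the same reference loop cannot be told apart, even from infinitely many measurements.

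We use two delay laws.
\begin{itemize}
\item $\Delta_{\rm coin}$: The instant $D_M$ is a \emph{choice time}. At a choice time $j$, a fair coin is tossed. Either $D(j)=1$ and the next choice time is $j+1$, or $D(j)=0$, $D(j+1)=1$ and the next choice time is $j+2$.
\item $\Delta_m$: Time is cut into blocks of $m$ instants that end at $D_M,D_M+m,\dots$. At the end of a block, one of its samples is chosen uniformly, delivered, and repeated $m-1$ more times. This delay is at most $2m-2$.
\end{itemize}

\begin{assumption}\label{A2}
The noise is a sum $w'+w''$ of independent variables. The term $w''$ is arbitrary and may be zero. The term $w'$ has a density $e^{-V}$, where $V$ is locally Lipschitz and bounded below, $\int e^{-\gamma V}<\infty$ for some $\gamma\in(0,1)$, and, for some $C$,
\begin{equation}\label{loglip}
|V'(x)|\le C\,(1+V(x)-\inf V)\quad\text{a.e.}
\end{equation}
\end{assumption}

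The term $w'$ may be, for instance, Gaussian, Laplace, logistic, Gumbel or Student, on any scale.

\begin{lem}\label{L3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $D_M\ge1$. There are $b>0$ and a law $G^0$, depending only on the noise, with the following property. If $|Q-\tilde Q|\le b$ on $\R^n$, then $Q$ can imitate $(G,\Delta_{\rm coin})$ with $G_\theta=G^0_{\tilde Q(\theta)}$. For $N(0,\sigma^2)$ noise one can take $b=c_0\sigma$, where $c_0>0$ is an absolute constant.
\end{lem}

\begin{lem}\label{L4}
Let Assumption \ref{A1} hold and let $2m-2\le D_M$. If
\begin{equation}\label{block}
F_{Q(\theta)}(B)^m\le G_\theta(B)\quad\text{for all }\theta\text{ and }B,
\end{equation}
then $Q$ can imitate $(G,\Delta_m)$.
\end{lem}

Lemmas \ref{L1}--\ref{L4} are proved in the Appendix. We can now state the main result.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold. Unbiased ES is possible for every $D_M$ if and only if $F$ is not shift-regular. More precisely:

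(i) Suppose that $F$ is not shift-regular, and let $D_M$ be arbitrary. Use \eqref{alg}, with $Y_{k,i}$ given by Lemma \ref{L2} for $\delta=\alpha_k^2$, $\eta=k^{-2}$ and $\Lambda=L(2k+1)$. Then, on a single event of probability one, $\theta(j)\to\theta^*$ for all $Q\in\cQ$ and all delay sequences bounded by $D_M$.

(ii) Suppose that $F$ is shift-regular. There are $D_0$, $e>0$ and two maps in $\cQ$ such that, for each $D_M\ge D_0$, both can imitate the same reference loop. For every time-stamped algorithm, one of these maps, with its causal order-preserving delay, gives
\[
\Prob\Big(\limsup_{j\to\infty}|\theta(j)-\theta^*|\ge e\Big)\ge\tfrac12 .
\]
\end{theorem}

{\bf Proof:} See Appendix. $\hfill\Box$

For the usual noise models a large delay is not needed, and knowing the shape of the map does not help.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $D_M\ge1$. Let $Q(\theta)=J(\theta-\theta^*)$, where $J$ is a known continuous function. To each $\theta^*$ one can assign a causal order-preserving delay with values in $\{0,1\}$ such that every time-stamped algorithm has
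\[
\Prob(\theta(j)\to\theta^*)=0
\]
for all but countably many $\theta^*$. The exceptional set depends on the algorithm.
\end{theorem}

{\bf Proof:} See Appendix. $\hfill\Box$

In particular, Theorem \ref{T2} covers the quadratic maps of \cite{JFY}, even when the Hessian and the extremum value are known.

\begin{corollary}\label{C1}
Let Assumption \ref{A1} hold, let $F$ have a log-concave density $e^{-V}$, and fix any $D_M\ge1$. Unbiased ES is impossible for $(F,D_M)$ if and only if $V$ is finite on $\R$ and satisfies \eqref{loglip} for some $C$.
\end{corollary}

{\bf Proof:} See Appendix. $\hfill\Box$

Thus the boundary lies at doubly exponential tails. Unbiased ES is impossible for the density proportional to $\exp(-\cosh x)$, and possible for the one proportional to $\exp(-e^{x^2})$.

\begin{remark}\label{R1}
The obstruction is caused by the dependence of the delay on the noise. If the delay sequence is independent of the noise and of the algorithm, then repeated readings at $\theta$ are i.i.d.\ with law $F_{Q(\theta)}$. Fix a level at which $F$ has a unique quantile. Differences of empirical quantiles at this level satisfy \eqref{accurate} with arbitrarily high probability. By Lemma \ref{L1} and the Borel--Cantelli lemma, \eqref{alg} then converges almost surely, for every $F$ and every $D_M$.
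\end{remark}

\begin{remark}\label{R2}
The controller cannot detect the delays of Theorem \ref{T2}. It sees exactly what it would see with i.i.d.\ additive noise of law $G^0$, a slightly different map, and an independent random delay. These are worst-case statements, and we do not claim that a particular network protocol produces such a delay. Note also that Theorem \ref{T1}(i) uses the exact law $F$. By Theorem \ref{T2}, its conclusion is lost when any Gaussian term is added to the noise.
\end{remark}

\section{Optimal accuracy and optimal rate}

When exact convergence is impossible, the relevant quantity is the best achievable accuracy. Let $E(D_M)$ be the infimum of all $e>0$ with the following property: for every $R_0>0$ and $\eta>0$, some algorithm satisfies
\[
\Prob\Big(\limsup_{j\to\infty}|\theta(j)-\theta^*|\le e\Big)\ge1-\eta
\]
for all $Q\in\cQ$ with $|\theta^*|\le R_0$ and all causal delays.

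\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold with $F=N(0,\sigma^2)$, and let $D_M\ge1$. Then
\begin{equation}\label{floor}
\frac{2n}{n+1}\Gamma\sigma\,b_-\le E(D_M)^2\le\frac{2n}{n+1}\Gamma\sigma\,b_+ ,
\end{equation}
where $b_+=\Psi^{-1}(\frac1{2K})$ and $b_-=c_0$. For $D_M\ge6$ one can also take $b_-=\Psi^{-1}(\frac3K)$. Consequently,
\[
E(D_M)^2=\frac{2n}{n+1}\Gamma\sigma\big(\sqrt{2\ln D_M}+o(1)\big),\quad D_M\to\infty .
\]
The lower bound also holds for time-stamped algorithms and order-preserving delays. The upper bound holds for all delay sequences bounded by $D_M$.
\end{theorem}

{\bf Proof:} See Appendix. $\hfill\Box$

\begin{remark}\label{R3}
The proof shows that, for large $D_M$, Gaussian noise followed by a data-dependent delay limits the accuracy as an arbitrary deterministic disturbance of amplitude about $\sigma\sqrt{2\ln D_M}$ would. Longer averaging does not reduce this amplitude.
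\end{remark}

Suppose now that the support of $F$ has an upper endpoint $x_0$. In place of Lemma \ref{L2} one can then use a \emph{peak detector}. Take
\begin{equation}\label{peak}
\nu_k=\Big\lceil F\big((x_0-\alpha_k^2,\infty)\big)^{-K}\ln(2k^2)\Big\rceil
\end{equation}
readings at each of $\hat\theta_k+\alpha_ke_i$ and $\hat\theta_k$. Let $Y_{k,i}$ be the largest reading at the first point minus the largest reading at the second.

\begin{theorem}\label{T4}
Let Assumption \ref{A1} hold. Let $F$ have a unimodal density that is bounded by $f_{\max}$, vanishes on $(x_0,\infty)$, and is bounded away from zero just to the left of $x_0$.

(i) Use \eqref{alg} with the peak detector. For every $R_0$ there is an almost surely finite random variable $C$, determined by the noise, such that
\[
|\theta(j)-\theta^*|\le C\Big(\frac{\ln\ln j}{j}\Big)^{1/(2K)},\qquad j\ge3,
\]
for all $Q\in\cQ$ with $|\theta^*|\le R_0$ and all delay sequences bounded by $D_M$.

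(ii) Put $c=\sqrt{\Gamma/f_{\max}}$. For every time-stamped algorithm and every $j\ge1$, there are $Q\in\cQ$ with $|\theta^*|\le c$ and a causal order-preserving delay such that
\[
\Prob\Big(|\theta(j)-\theta^*|\ge\frac c2\,j^{-1/(2K)}\Big)\ge\frac14 .
\]
\end{theorem}

{\bf Proof:} See Appendix. $\hfill\Box$

Uniform and truncated Gaussian laws satisfy these hypotheses. In the noise-free setting of \cite{JFY}, convergence stays exponential for every $D_M$. Here it is polynomial, and no algorithm can avoid an exponent that is inversely proportional to $D_M+1$.

\section{Example}

Take $n=3$, $\mu=9.5$ and $L=111$, which are the dimension and the Hessian bounds of the example in \cite{JFY}. Then $\frac{2n}{n+1}\Gamma\approx0.1444$. Table \ref{Tab} evaluates Theorems \ref{T3} and \ref{T4}. Its entries come from the formulas and refer to the whole class $\cQ$, which includes non-quadratic maps.

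\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Gaussian noise: $E/\sqrt\sigma$} & Uniform noise:\\
$D_M$ & lower bound & upper bound & optimal exponent\\
\hline
5 & positive & 0.447 & $1/12$\\
50 & 0.475 & 0.581 & $1/102$\\
500 & 0.602 & 0.669 & $1/1002$\\
\hline
\end{tabular}
\medskip
\caption{Optimal accuracy and optimal convergence exponent.}\label{Tab}
\end{table}

For instance, with $\sigma=0.01$ and $D_M=50$, the best error that can be guaranteed with arbitrarily high confidence lies between $0.047$ and $0.059$, however long the algorithm runs. With a delay independent of the noise, it is zero by Remark \ref{R1}.

\section{Conclusion}

For smooth strongly convex static maps and i.i.d.\ sensor noise of known law, we characterized the noise laws for which unbiased ES survives all bounded data-dependent delays. Gaussian noise is not among them, and one step of delay is enough to destroy exact convergence. We also found the optimal error under Gaussian noise for large delays, and the optimal convergence exponent under uniform noise.

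The exact value of $E(D_M)$ for finite $D_M$ remains open. So does the least delay bound that prevents unbiased ES for a general shift-regular law.

\section{Appendix}

We begin with two auxiliary facts. For an integer $K\ge1$, let $\cS_K$ be the set of $s\in\R$ such that
\[
F(B)^K+F_s(B')^K\le1\quad\text{for all disjoint }B,B'.
\]
This set is symmetric about zero. By inner regularity, $s\notin\cS_K$ exactly when there are compact sets $B,B'$ with
\begin{equation}\label{witness}
B\cap(B'+s)=\emptyset,\qquad F(B)^K+F(B')^K>1 .
\end{equation}
The same sets serve for all nearby shifts, so $\cS_K$ is closed.

\begin{lem}\label{L5}
(a) If $F$ is not shift-regular, then every $\cS_K$ is nowhere dense.

(b) If $F$ is shift-regular, then there are $b>0$ and an integer $m$ such that, for all $|s|\le2b$, the normalization $G$ of $F\wedge F_s$ satisfies
\begin{equation}\label{common}
F(B)^m\le G(B),\quad F_s(B)^m\le G(B)\quad\text{for all }B.
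\end{equation}
\end{lem}

{\bf Proof:}
If $s\in\cS_K$, then $F_s(B)^K\le1-(1-F(B))^K\le KF(B)$. So \eqref{holder} holds with $C=2$ and $\gamma=1/K$. Next, $F_{s+t}(B)=F_s(B-t)$ and $F(B-t)=F_t(B)$. Hence, if \eqref{holder} holds for $s$ with $(C,\gamma)$ and for $t$ with $(C',\gamma')$, it holds for $s+t$ with $(CC',\gamma\gamma')$.

Suppose that $\cS_K$ contains an interval. By symmetry and addition, \eqref{holder} holds with \emph{common} constants on a neighborhood of zero. By further addition it holds for every $s$. This proves (a).

Now let \eqref{holder} hold for $s$ and $-s$ with constants $C,\gamma$. The second of these bounds reads $F(B)\le CF_s(B)^\gamma$. Put $M=F\wedge F_s$, and let $P$ be either $F$ or $F_s$. Split $B$ into the part where $M$ equals $P$ and the part where $M$ equals the other measure. This gives
\[
P(B)\le M(B)+CM(B)^\gamma\le2C\,M(B)^\gamma .
\]
With $\beta=(2C)^{-1/\gamma}$, we obtain $M(\R)\ge\beta$. Therefore $P\ge\beta G$, and also $P(B)\le\beta^{-\gamma}G(B)^\gamma$.

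If $G(B)\le\beta^2$, then $P(B)\le G(B)^{\gamma/2}$, which gives \eqref{common} for $m\ge2/\gamma$. If $G(B)\ge\beta^2$, then
\[
P(B)^m\le e^{-m\beta(1-G(B))}\le G(B)
\]
by convexity, as soon as $e^{-m\beta(1-\beta^2)}\le\beta^2$. Thus \eqref{common} holds with an $m$ that depends only on $C$ and $\gamma$. In particular $s\in\cS_m$.

If $F$ is shift-regular, the closed sets $\cS_m$ therefore cover $\R$. By Baire's theorem, one of them contains an interval. As shown above, the constants in \eqref{holder} are then uniform near zero, and hence so is $m$.
$\hfill\Box$

\begin{lem}\label{L6}
For every $b>0$ there are $Q_0,\dots,Q_n\in\cQ$ and a continuous $\tilde Q$ with $|Q_i-\tilde Q|\le b$ on $\R^n$, such that the minimizers $\theta_i^*$ form a regular simplex centered at zero. Its edge is $2\sqrt{\Gamma b}$ and its circumradius is $r=\sqrt{2n\Gamma b/(n+1)}$.
\end{lem}

{\bf Proof:}
Let $\theta_i^*$ be the vertices of such a simplex, so that $\theta_i^{*T}\theta_l^*=-r^2/n$ for $i\ne l$. Put $c=2\Gamma b=r^2(1+1/n)$ and
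\[
P_i(\theta)=\frac1\Gamma\Big[\frac{|\theta|^2}2+\max_l\big(c\,\mathbf 1_{l=i}-\theta_l^{*T}\theta\big)\Big].
\]
At $\theta=\theta_i^*$, every term of the maximum equals $r^2/n$. The branch $l=i$ is a minorant of $P_i$ that is minimized at $\theta_i^*$, so $\theta_i^*$ minimizes $P_i$. If $P$ is the same function with $c=0$, then $P\le P_i\le P+2b$.

Let $Q_i(\theta)=\min_x\{P_i(x)+\frac L2|\theta-x|^2\}$. Let $\tilde Q$ be the same envelope of $P$, plus $b$. Taking this envelope preserves minimizers and uniform bounds.

The function $P_i$ is $1/\Gamma$-strongly convex, so its convex conjugate has a $\Gamma$-Lipschitz gradient. The conjugate of $Q_i$ is that of $P_i$ plus $|\cdot|^2/(2L)$. It is therefore $1/L$-strongly convex with a $1/\mu$-Lipschitz gradient, which means that $Q_i\in\cQ$.
$\hfill\Box$

\medskip
{\bf Proof of Lemma \ref{L1}:}
In an accurate stage,
\[
|Y_{k,i}/\alpha_k-\partial_iQ(\hat\theta_k)|\le(1+L/2)\alpha_k .
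\]
The map $\theta\mapsto\theta-\nabla Q(\theta)/L$ is a contraction with factor $1-\mu/L$. For $k\ge k_0$, the projection does not increase the distance to $\theta^*$. Hence
\[
|\hat\theta_{k+1}-\theta^*|\le\Big(1-\frac\mu L\Big)|\hat\theta_k-\theta^*|+\sqrt n\Big(\frac1L+\frac12\Big)\rho^k .
\]
For $k\le k_0$ we have $|\hat\theta_k-\theta^*|\le2k_0$. The inputs of stage $k$ lie within $\rho^k$ of $\hat\theta_k$. Since $\rho>1-\mu/L$, the claim follows.
$\hfill\Box$

\medskip
{\bf Proof of Lemma \ref{L2}:}
Choose $B_0=B_0'=[-R,R]$ with $F(B_0)^K>1/2$. This pair satisfies \eqref{witness} for all $|s|>2R$. By Lemma \ref{L5}(a), there are points $s_1<\dots<s_p$ outside $\cS_K$ with $s_1<-2R$, $s_p>2R$ and gaps at most $\delta$. Let $B_l,B_l'$ satisfy \eqref{witness} for $s_l$. Choose $\epsilon,\kappa>0$ so small that
\begin{align*}
&B_l\cap(B_l'+s)=\emptyset\ \text{ for }|s-s_l|\le\epsilon,&&1\le l\le p,\\
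&F(B_l)^K+F(B_l')^K>1+2\kappa,&&0\le l\le p.
\end{align*}
Let $\mathcal B$ be the finite family of all these sets.

Place $N+1$ equally spaced points on the segment, including its ends, with $N\ge\Lambda/\epsilon$. The values $q_0,\dots,q_N$ of $Q$ at these points satisfy $|q_{i+1}-q_i|\le\epsilon$. Take $\nu$ readings at each point. Call a number $q$ \emph{plausible} at a point if, for every $B\in\mathcal B$, the fraction of the readings there that lie in $q+B$ is at least $F(B)^K-\kappa$.

The procedure chooses plausible numbers $\hat q_0,\dots,\hat q_N$ with $|\hat q_{i+1}-\hat q_i|\le\epsilon$, and returns $Y=\hat q_N-\hat q_0$. The feasible vectors form a compact set, and we take its lexicographic minimum. If this set is empty, we return $Y=0$.

Consider the following event: at every point and for every $B\in\mathcal B$, the fraction of windows whose $K$ noise values \emph{all} lie in $B$ is at least $F(B)^K-\kappa$. By the law of large numbers, it has probability at least $1-\eta$ for large $\nu$. On this event each $q_i$ is plausible, whatever the delay. So a feasible vector exists.

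Put $d_i=\hat q_i-q_i$. The sets $q_i+B_l$ and $\hat q_i+B_l'$ contain fractions of the readings that add up to more than one, so they intersect. That is, $B_l\cap(B_l'+d_i)\ne\emptyset$ for all $l$. It follows that $|d_i|\le2R$, and that $|d_i-s_l|>\epsilon$ for $1\le l\le p$.

Since $|d_{i+1}-d_i|\le2\epsilon$, the sequence $d_i$ cannot cross any $s_l$. All its terms thus lie between the same two consecutive points $s_l$. Hence $|d_N-d_0|\le\delta$, which is the claim.
$\hfill\Box$

\medskip
{\bf Proof of Lemma \ref{L3}:}
Put $\epsilon=1/65$, so that $\epsilon+\epsilon^2<1/64$.

\emph{Step 1: a common law.} We find $b$, $G^0$ and a constant $\beta$ such that, for $|s|\le b$,
\begin{equation}\label{excess}
\frac{dF_s}{dG^0}=\beta+v_s,\qquad v_s\ge0,\qquad\int v_s^4\,dG^0\le\epsilon^4 .
\end{equation}
First let $w''=0$. Write $f=e^{-V}$, $W=1+V-\inf V$ and $t=e^{Cb}-1$. By \eqref{loglip}, $\ln W$ is $C$-Lipschitz. Hence
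\[
|V(x-s)-V(x)|\le tW(x),\qquad|s|\le b .
\]
Let $G^0$ have density $fe^{-tW}/\beta$, where $\beta=\int fe^{-tW}\le1$. Then $\beta\le dF_s/dG^0\le\beta e^{2tW}$, and therefore
\[
\int v_s^4\,dG^0\le\beta^{-1}\int(e^{2tW}-1)^4f .
\]
For $8t\le1-\gamma$, the integrand is dominated by a multiple of $f^\gamma$. So the right side tends to zero as $b\to0$, and \eqref{excess} holds for small $b$.

For general $w''$, convolve $G^0$ with the law of $w''$. The new $v_s$ is a conditional expectation of the old one, so \eqref{excess} persists by Jensen's inequality. For Gaussian noise, scaling gives $b=c_0\sigma$. Note that $1-\beta=\int v_s\,dG^0\le\epsilon$.

\emph{Step 2: the invariant.} Put $x(j)=z(j)-\tilde Q(\theta(j))$. Given the past, $x(j)$ has law $F_{s(j)}$, where $s(j)=Q(\theta(j))-\tilde Q(\theta(j))\in[-b,b]$. Our delay follows the pattern of $\Delta_{\rm coin}$, but replaces the coin by a rule that looks at $p=x(j-1)$ and $q=x(j)$. At a choice time $j$, neither of these samples has been delivered.

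Let $\mathcal H_j$ consist of the seed of the algorithm and all $y(i),D(i)$ with $i<j$. It determines $\theta(0),\dots,\theta(j)$. Put $a=15/16$. Below, all densities, integrals and norms refer to $G^0$. We maintain the following invariant at choice times: given $\mathcal H_j$, the variable $p$ has density $a+u(p)$, where
\begin{equation}\label{inv}
u\ge0,\qquad\|u\|_2\le1/8,
\end{equation}
and $u$ is computed from past inputs and deliveries.

At the first choice time, and at a choice time that follows a pair $D=0$, $D=1$, the history $\mathcal H_j$ is independent of $w(j-1)$. Then $u=\beta-a+v_{s(j-1)}$. This satisfies \eqref{inv}, because $0\le\beta-a\le1/16$.

\emph{Step 3: the rule.} Given $\mathcal H_j$, the variable $q$ is independent of $p$ and has density $\beta+v(q)$, where $v=v_{s(j)}$. With the convention $0/0=0$, define
\[
r_1=\frac{u(p)v(q)^2}{u(p)+v(q)},\qquad r_0=\frac{u(p)^2v(q)}{u(p)+v(q)} .
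\]
Then $r_0+r_1=u(p)v(q)$, $r_1\le v(q)^2$ and $r_0\le u(p)^2$. Let
\[
h_1(p)=\int r_1\,dG^0(q),\qquad h_0(q)=\int r_0\,dG^0(p),
\]
and let $\bar h_1,\bar h_0$ be the integrals of these functions. We have
\[
0\le h_1\le\epsilon^2,\quad0\le h_0\le\tfrac1{64},\quad\bar h_0+\bar h_1=(1-a)(1-\beta).
\]
Set
\[
c(p,q)=\tfrac12-a(1-\beta)-h_1(p)+h_0(q)-\bar h_0 .
\]
The bounds above give $\frac{15}{32}\le c\le\frac{33}{64}<a\beta$. Therefore
\[
\Pi_1=c+a\,v(q)+r_1,\qquad\Pi_0=a\beta-c+\beta u(p)+r_0
\]
are both positive. Their sum is $(a+u(p))(\beta+v(q))$, the conditional joint density of $(p,q)$. We choose $D(j)=1$ with probability $\Pi_1/(\Pi_0+\Pi_1)$, and $D(j)=0$ otherwise.

Direct integration gives, for every $p$ and every $q$ respectively,
\[
\int\Pi_1\,dG^0(q)=\tfrac12,\qquad\int\Pi_0\,dG^0(p)=\tfrac12 .
\]
So, given $\mathcal H_j$, the delay $D(j)$ is a fair coin, and the delivered variable $x(j-D(j))$ is independent of it and has law $G^0$. This is exactly the transition law of the reference loop.

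\emph{Step 4: the invariant is preserved.} The case $D(j)=0$ was covered in Step 2. If $D(j)=1$, then $p$ is revealed, and $q$ has conditional density $2\Pi_1(p,\cdot)=a+u^+$. By the bounds on $c$ and $r_1$,
\[
0\le u^+\le\tfrac3{32}+2v+2v^2 .
\]
Hence $\|u^+\|_2\le\frac3{32}+2\epsilon+2\epsilon^2\le\frac18$. Induction over the choice times completes the proof.
$\hfill\Box$

\medskip
{\bf Proof of Lemma \ref{L4}:}
We use the following form of Strassen's theorem \cite[Theorem 11]{Str}; see also \cite{Art}. Let $P,P'$ be laws on Polish spaces $X,X'$. Let $\mathcal C\subset X\times X'$ be closed, with sections $\mathcal C_x\subset X'$. If
\[
P\{x:\mathcal C_x\subset B\}\le P'(B)\quad\text{for every closed }B\subset X',
\]
then some coupling of $P$ and $P'$ is concentrated on $\mathcal C$.

The inputs $\theta_1,\dots,\theta_m$ of a block are determined by the seed of the algorithm and the deliveries from earlier blocks. Given these data, the samples $z_1,\dots,z_m$ are independent with laws $F_{Q(\theta_i)}$. Let $P$ be their joint law. On $X'=\{1,\dots,m\}\times\R$, let $P'$ be the law of a uniform index $I$ followed by a draw from $G_{\theta_I}$. Let $\mathcal C_z=\{(i,z_i):1\le i\le m\}$.

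For $B=\bigcup_i\{i\}\times B_i$, condition \eqref{block} and the inequality of arithmetic and geometric means give
\begin{align*}
P\{\mathcal C_z\subset B\}&=\prod_iF_{Q(\theta_i)}(B_i)\le\prod_iG_{\theta_i}(B_i)^{1/m}\\
&\le\frac1m\sum_iG_{\theta_i}(B_i)=P'(B).
\end{align*}
So the coupling exists. The set of such couplings is weakly compact and upper semicontinuous in the marginals. It therefore has a Borel selection, by the Kuratowski--Ryll-Nardzewski theorem \cite{Kec}.

At the end of the block, draw $I$ from its conditional law given $z_1,\dots,z_m$, and deliver $z_I$ for $m$ steps. This delay is causal, order-preserving and at most $2m-2$. The pair $(I,z_I)$ has conditional law $P'$, as it does in the reference loop.
$\hfill\Box$

\medskip
{\bf Proof of Theorem \ref{T1}:}
(i) The stage lengths are deterministic. By the Borel--Cantelli lemma, almost surely the events of Lemma \ref{L2} occur in all sufficiently late stages. This event of probability one depends only on the noise. If $k\ge|\theta^*|$, then $Q$ is $L(2k+1)$-Lipschitz on the segments of stage $k$. So all late stages are accurate, and Lemma \ref{L1} applies.

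(ii) Take $b,m$ from Lemma \ref{L5}(b), and $Q_0,Q_1$ from Lemma \ref{L6}. Then $|Q_0-Q_1|\le2b$. Let $G_\theta$ be the normalization of $F_{Q_0(\theta)}\wedge F_{Q_1(\theta)}$. By \eqref{common}, both maps satisfy \eqref{block}. For $D_M\ge D_0=2m-2$, both can therefore imitate $(G,\Delta_m)$.

Put $e=\sqrt{\Gamma b}$. In the reference loop, the events $\{\limsup_j|\theta(j)-\theta_i^*|<e\}$, $i=0,1$, are disjoint. One of them has probability at most $1/2$.
$\hfill\Box$

\medskip
{\bf Proof of Theorem \ref{T2}:}
Take $b$ from Lemma \ref{L3}. Given $\theta^*$, choose for each $k\ge1$ a rational vector $a_k$ such that
\[
|J(\theta-\theta^*)-J(\theta-a_k)|\le b\quad\text{for }|\theta|\le k .
\]
Put $\tilde Q(\theta)=J(\theta-a_k)$ for $k-1\le|\theta|<k$, and use the delay of Lemma \ref{L3}.

Fix an algorithm, and let $\Omega_k$ be the event that $|\theta(j)|<k$ for all $j$. In the reference loop, the law of the input sequence restricted to $\Omega_k$ depends only on the tuple $(a_1,\dots,a_k)$. For each such tuple, at most countably many points are the limit of $\theta(j)$ with positive probability on $\Omega_k$.

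There are countably many rational tuples, so all these points together form a countable set. If $\theta^*$ lies outside it, then $\Prob(\Omega_k\cap\{\theta(j)\to\theta^*\})=0$ for every $k$. A convergent sequence is bounded, and the claim follows.
$\hfill\Box$

\medskip
{\bf Proof of Corollary \ref{C1}:}
A log-concave density has exponentially decaying tails. If $V$ is finite and satisfies \eqref{loglip}, then Assumption \ref{A2} holds, and Theorem \ref{T2} applies with $J(\theta)=\mu|\theta|^2/2$.

Conversely, suppose that unbiased ES is impossible. By Theorem \ref{T1}(i), $F$ is shift-regular. Its support is then $\R$, so $V$ is finite. For large $x$, convexity gives
\begin{align*}
F((x-1,\infty))&\ge e^{-V(x)},\\
F((x+1,\infty))&\le e^{-V(x)-V'(x)}/V'(x),
\end{align*}
where the right derivative $V'(x)$ is positive and nondecreasing. Apply \eqref{holder} with $s=2$ and $B=(x+1,\infty)$. This yields $\gamma V'(x)\le(1-\gamma)V(x)+\mathrm{const}$. The left tail is treated in the same way, and $V'$ is bounded on compact sets. This proves \eqref{loglip}.
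$\hfill\Box$

\medskip
{\bf Proof of Theorem \ref{T3}:}

\emph{Lower bound.} Suppose that, for some $b$, the maps $Q_0,\dots,Q_n$ of Lemma \ref{L6} can all imitate one reference loop. For every $\theta$, the mean of $|\theta-\theta_i^*|^2$ over $i$ is $|\theta|^2+r^2$. So for $e<r$, the $n+1$ events $\{\limsup_j|\theta(j)-\theta_i^*|\le e\}$ have empty intersection. One of them has probability at most $n/(n+1)$, and hence $E(D_M)\ge r$. Lemma \ref{L3} allows $b=c_0\sigma$, which gives $b_-=c_0$.

Now let $D_M\ge6$, and normalize $\sigma=1$. Put $p=3/K$, $b=\Psi^{-1}(p)>0$ and $m=\lfloor D_M/2\rfloor+1$. Then $2m-2\le D_M$ and $mp\ge3/2$. Let $G^0$ have density $\phi(|x|+b)/(2p)$. By Lemma \ref{L4}, applied with $G_\theta=G^0_{\tilde Q(\theta)}$, it suffices to prove that
\begin{equation}\label{gauss}
F_s(B)^m\le g:=G^0(B),\qquad|s|\le b .
\end{equation}
The likelihood ratio is
\[
\frac{dF_s}{dG^0}(x)=2p\exp\Big(\frac{b^2-s^2}2+b|x|+sx\Big).
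\]
It is at least $2p$, and it is nondecreasing in $|x|$ on each half-line.

If $g\ge1/8$, then
\[
F_s(B)^m\le(1-2p(1-g))^m\le e^{-3(1-g)}\le g .
\]
The last inequality holds at $g=1/8$ and at $g=1$, and hence between them by convexity. The case $g=0$ is immediate.

Let $0<g<1/8$, and define $x>0$ by $G^0((x,\infty))=g$, that is, $\Psi(b+x)=2pg$. The part of $B$ in each half-line has $G^0$-measure at most $g$. By the monotonicity of the likelihood ratio,
\[
F_s(B)\le F_s(\R\setminus[-x,x])\le P(x):=\Psi(x-b)+\Psi(x+b).
\]
The hazard rate $h=\phi/\Psi$ is increasing. It is also log-concave, since $(\ln h)''(t)$ is minus the variance of a standard normal variable conditioned to exceed $t$. The ratio $-P'(t)/P(t)$ is a weighted mean of $h(t-b)$ and $h(t+b)$. Therefore, for $t\ge0$,
\[
-\frac{P'(t)}{P(t)}\ge h(t-b)\ge\frac{h(-b)}{h(b)}\,h(t+b)\ge p\,h(t+b).
\]
Integrating from $P(0)=1$ gives $P(x)\le(\Psi(b+x)/p)^p=(2g)^p$. Thus $F_s(B)^m\le(2g)^{3/2}\le g$, and \eqref{gauss} is proved.

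\emph{Upper bound.} Fix $R_0,\eta,\epsilon>0$ and $b'>\sigma b_+$. A window contains a noise value above $b'$ with probability at most $K\Psi(b'/\sigma)<1/2$. The same holds for values below $-b'$. Hence the median of many readings at a point is within $b'$ of the true value with probability arbitrarily close to one, simultaneously for all delay sequences.

Put $R=R_0(1+2/(\mu\Gamma))$. The maps in $\cQ$ with $|\theta^*|\le R_0$ have gradients bounded by $L(R+R_0)$ on the ball $|\theta|\le R$. Choose a finite grid in this ball such that each of these maps changes by at most $\epsilon$ between any point of the ball and the nearest grid point. Compute a median at every grid point and round it to a multiple of $\epsilon$. Call such a map \emph{consistent} if it is within $b'+\epsilon$ of all the rounded medians. With enough readings, the true map is consistent with probability at least $1-\eta$.

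Two consistent maps $Q_1,Q_2$ differ by at most $2b''$ on the ball, where $b''=b'+2\epsilon$. Put $d=\theta_1^*-\theta_2^*$ and $s=d/\Gamma$. Let $Q_i^c$ denote the convex conjugate of $Q_i$. The suprema that define $Q_i^c(\pm s)$ are attained within $|s|/\mu$ of $\theta_i^*$, and hence in the ball. So $|Q_1^c(\pm s)-Q_2^c(\pm s)|\le2b''$. Moreover,
\[
\frac{|s|^2}{2L}\le Q_i^c(\pm s)-Q_i^c(0)\mp s^T\theta_i^*\le\frac{|s|^2}{2\mu}.
\]
Subtracting the two signs gives
\[
|Q_i^c(s)-Q_i^c(-s)-2s^T\theta_i^*|\le\Gamma|s|^2/2 .
\]
Subtracting these estimates for $i=1,2$, as in the proof of Landau's inequality, we obtain
\[
|d|^2/\Gamma=2s^Td-\Gamma|s|^2\le4b'' .
\]

By Jung's theorem \cite{Jung}, a subset of $\R^n$ of diameter $\delta$ lies in a ball of radius $\delta\sqrt{n/(2n+2)}$. So the minimizers of all consistent maps lie in one ball of radius $\sqrt{2n\Gamma b''/(n+1)}$. The algorithm applies the center of this ball as its input from then on, or zero if no map is consistent. Letting $b'\downarrow\sigma b_+$ and $\epsilon\downarrow0$ gives the upper bound in \eqref{floor}.

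Finally, both $\Psi^{-1}(\frac3K)$ and $\Psi^{-1}(\frac1{2K})$ equal $\sqrt{2\ln D_M}+o(1)$.
$\hfill\Box$

\medskip
{\bf Proof of Theorem \ref{T4}:}
(i) Consider the $\nu_k$ readings at one point $\theta$ in stage $k$. By \eqref{peak}, with probability at least $1-1/(2k^2)$, some window has all its noise values above $x_0-\alpha_k^2$. In that case the largest reading lies in
\[
(Q(\theta)+x_0-\alpha_k^2,\ Q(\theta)+x_0],
\]
whatever the delay. By the Borel--Cantelli lemma, all stages are accurate from an almost surely finite index onward, and this index is determined by the noise. Lemma \ref{L1} gives $|\theta(j)-\theta^*|\le C\rho^k$ in stage $k$, uniformly over the stated maps and delays.

The hypotheses on the density imply that $F((x_0-\delta,\infty))$ is of exact order $\delta$ as $\delta\to0$. So there are constants $c_1,c_2>0$ such that every instant $j$ of a stage $k\ge2$ satisfies
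\[
c_1\rho^{-2Kk}\le j\le c_2\rho^{-2Kk}\ln(2k^2).
\]
The left inequality gives $k=O(\ln j)$. The right one then gives $\rho^{2Kk}=O(\ln\ln j/j)$, as required.

(ii) Take $Q_0,Q_1$ from Lemma \ref{L6} with $b=j^{-1/K}/(4f_{\max})$. Their minimizers have norm at most $c$, and they are at distance $c\,j^{-1/(2K)}$ from each other. Let $f^0,f^1$ be the densities of $z(t)$ under these two maps for the input $\theta(t)$. A unimodal density has total variation at most $2f_{\max}$. Hence
\[
1-\int\min(f^0,f^1)\le2bf_{\max}=\tfrac12j^{-1/K}=:\tau .
\]

Under $Q_i$, mark the sample $z(t)$ with probability $\min(f^0,f^1)/f^i$, evaluated at $z(t)$. At time $t\ge D_M$, deliver the latest marked sample among $t-D_M,\dots,t$. If none is marked, deliver $z(t)$. This delay is causal and order-preserving.

Run the two loops with the same seed of the algorithm. While their inputs agree, couple their samples maximally. Then the marks agree, the marked values agree, and each sample is unmarked with conditional probability at most $\tau$. The outputs and time stamps of the two loops coincide until $K$ consecutive samples are unmarked. This happens before time $j$ with probability at most $j\tau^K\le1/2$.

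So, with probability at least $1/2$, both loops apply the same input $\theta(j)$. That input is at distance at least $\frac c2j^{-1/(2K)}$ from one of the two minimizers. For one of the two maps, this error therefore occurs with probability at least $1/4$.
$\hfill\Box$

\end{document}
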